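# Independent Errors from One Near-Optimal Codebook: Vector Quantization of Noisy Correlated Features in GNNs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feature compression for graph neural networks (GNNs) sends every node through the same deterministic codebook. Its analysis assumes that errors at different nodes are independent, although neighboring features are correlated and the rate can be far below one bit per coordinate. We show that approximate independence, up to a deterministic shrinkage, follows from the codebook being nearly optimal.

We model $d$-dimensional features of energy $O(d)$ as identically distributed, arbitrarily dependent signals plus independent Gaussian noise of fixed variance. A quantizer is measured by its redundancy $\Gamma$ over Shannon's bound, at any fixed rate–distortion slope. For **every signal distribution**, the error that survives aggregation matches that of Shannon's randomized test channel to within $O((\Gamma+1)\sqrt{\log d})$. The best variable-length quantizers have $\Gamma=O(\log d)$, while their error has size $\sqrt d$.

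For **Gaussian mixtures** with $e^{o(d)}$ components and $\Gamma=o(d)$, the equivalence extends to nonlinear networks. On every graph, a mean-aggregation GNN of fixed depth, width $O(d)$, bounded spectral norms and normalized readout gives asymptotically the same output on quantized features as on linearly shrunk features with independent Gaussian noise. The weights may depend on the codebook.

## 1 INTRODUCTION

Ma et al. [15] accelerate GNN training by replacing node features with codewords found by k-means. They report little loss of accuracy at compression ratios up to 128, which for 32-bit entries is a quarter of a bit per coordinate. Their explanation is that aggregation averages the errors away. It rests on an independence assumption for rounding errors [15, Assumption 3.1], taken from classical quantization theory [23].

That theory does not reach this setting. It justifies independence when the cells are very small or when fresh randomness enters each encoding. Here the cells are about as large as the data, and one fixed function is applied to inputs that resemble each other. Any error that neighbors share survives averaging, whatever the degree.

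We prove that efficient compression itself supplies the missing independence. The simplest case is one inequality. Let $Q$ be any nearest-neighbor quantizer with $k\ge2$ codewords, and let $D$ be its mean squared error on $N(0,I_d)$. Put $\theta=k^{-2/d}$, so that Shannon's bound reads $D\ge\theta d$. Write $Q(x)=(1-\theta)x+N(x)$. For jointly Gaussian standard vectors with $\operatorname{Cov}(x,x')=\rho I$ and $0\le\rho<1$,

$$
0\ \le\ \mathbb E\langle N(x),N(x')\rangle\ \le\ \frac{D-\theta d}{1-\rho}. \tag{1}
$$

Once the shrinkage is removed, every unit of error covariance must be paid for in excess distortion.

Our main contributions are the following.

- **A distribution-free cancellation theorem.** For any finite-variance signal observed in independent Gaussian noise, we bound the difference between the bias of a fixed quantizer and that of Shannon's test channel, at every rate (Theorem 3.2).
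- **Gaussian equivalence for fixed codebooks.** For Gaussian mixtures, we compare the full smoothed conditional laws with a dimension-free constant (Theorem 3.4). We then remove the smoothing for fixed-depth GNNs of linear width and bounded norms (Theorem 3.5).
- **The optimal aggregated error.** For isotropic Gaussian features with nonnegative correlations bounded away from one, we find it in closed form. Near-optimal k-means followed by one scalar gain is asymptotically the best shared quantizer on every graph (Theorem 5.1).

## 2 BACKGROUND AND MOTIVATION

### 2.1 Quantizers and Their Redundancy

Information is measured in nats. Let $x\in\mathbb R^d$ have finite second moment, and fix $\theta>0$. A *quantizer* consists of a countable codebook and code lengths $\ell(q)$ with $\sum_q e^{-\ell(q)}\le1$. It maps $x$ to a codeword $Q(x)$ attaining

$$
\Phi(x)=\min_q\Big\{\frac{\|x-q\|^2}{2\theta}+\ell(q)\Big\}.
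$$

A k-means codebook is the case $\ell\equiv\ln k$. Product quantizers are included, as is cosine assignment to codewords of equal norm.

**Shannon's bound.** We use the following standard facts [5]. There is a probability measure $\pi$ minimizing the expectation of

$$
\Phi_*(x)=-\ln\int e^{-\|x-q\|^2/2\theta}\,\pi(dq).
$$

The minimum $J$ equals the least value of $\mathbb E\|x-x^*\|^2/2\theta+I(x;x^*)$ over all randomized reconstructions $x^*$. It is attained by the *test channel*, which draws $x^*$ from $e^{\Phi_*(x)-\|x-q\|^2/2\theta}\pi(dq)$. The optimality condition for $\pi$ is

$$
\mathbb E\,e^{\Phi_*(x)-\|x-q\|^2/2\theta}\le1\qquad\text{for every }q\in\mathbb R^d. \tag{2}
$$

Taking $x^*=0$ gives $J\le\mathbb E\|x\|^2/2\theta$. For $x\sim N(\mu,\Sigma)$, reverse water-filling [4] gives $\pi=N(\mu,(\Sigma-\theta I)_+)$ and

$$
x^*=\mu+B(x-\mu)+(\theta B)^{1/2}g,\qquad B=(I-\theta\Sigma^{-1})_+, \tag{3}
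$$

where $g$ is an independent standard Gaussian vector.

**Redundancy.** The redundancy of $Q$ is $\Gamma=\mathbb E\Phi(x)-J\ge0$. Two known results show that it can be small.

- For every source, the strong functional representation lemma [12] yields a quantizer with $\Gamma\le\ln(J+1)+4$.
- For $N(0,I_d)$ and $\theta=k^{-2/d}$, a codebook with $\ell\equiv\ln k$ and mean squared error $(1+\eta)\theta d$ has $\Gamma=\eta d/2$. By Shannon's coding theorem, optimal k-means has $\eta\to0$ at any fixed rate as $d\to\infty$. A product of copies of one block quantizer has the same $\eta$ as the block.

### 2.2 Graph Neural Networks

A graph is represented by an arbitrary row-stochastic matrix $P$. Starting from input features $h_u^0$, a GNN computes

$$
h_u^l=\varphi\Big(A_lh_u^{l-1}+A_l'\sum_{v}P_{uv}h_v^{l-1}+b_l\Big),\qquad f_u=\frac{\langle w,h_u^L\rangle}{\sqrt d}.
$$

The activation $\varphi$ is 1-Lipschitz and acts coordinatewise. We call this an *$(L,\kappa)$-network* if all widths are at most $\kappa d$ and $\|A_l\|,\|A'_l\|,\|w\|\le\kappa$. Matrix norms are spectral norms, and biases are unrestricted. The class includes GraphSAGE with mean aggregation and ReLU.

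### 2.3 Goals and Challenges

The test channel uses fresh randomness at each node, so its fluctuations cancel under averaging. We want the same conclusion for one deterministic map. The difficulty is that $Q(x)$ and $x^*$ are not close as distributions. For Gaussian data and a fixed-rate codebook, their Wasserstein distance is of order $\sqrt d$, the size of the error itself (Section 5.2). A proof must therefore use a property of aggregation, or of neural networks, that general Lipschitz functions lack.

## 3 ERRORS OF A SHARED CODEBOOK

### 3.1 Rationale

Quantization error is a gradient: $x-Q(x)=\theta\nabla\Phi(x)$. Near-optimality forces $\Phi$ to stay close to $\Phi_*$ at typical points. Two close functions can have very different gradients, but their smoothed gradients must be close. The private noise of each node performs this smoothing.

Nonlinear networks require two more steps. We first show that $Q(x)$ and $x^*$ have nearly the same conditional law after enough Gaussian noise is added. We then show that a network's output can be recovered from such a noisy copy of its input.

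### 3.2 Arbitrary Feature Distributions

**Assumption 3.1 (Private noise).** *The features are $x_u=s_u+\sigma z_u$ with $\sigma>0$. The $z_u$ are independent standard Gaussian vectors, independent of all the signals. The signals $s_u$ have a common marginal law with finite second moment. Their joint law is otherwise arbitrary.*

**Remark.** The graph is fixed, and the dependence among signals may follow it in any way. Neighbors may even have identical signals. Redundancy is measured for the common law of $x_u$.

Let $m(x)=\mathbb E[x^*\mid x]$, and define

$$
b(s)=\mathbb E[m(x)-x\mid s],\qquad r(s)=\mathbb E[Q(x)-m(x)\mid s].
$$

Then

$$
Q(x_u)-x_u=b(s_u)+r(s_u)+\xi_u,
$$

where the $\xi_u$ are independent and centered given the signals. The shrinkage $b$ does not depend on the codebook. Any further shared error that the codebook creates lies in $r$. Let $\delta^2$ be the larger of $\mathbb E\|Q(x)-x\|^2$ and $\mathbb E\|x^*-x\|^2$.

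**Theorem 3.2.** *Under Assumption 3.1, every quantizer satisfies*

$$
\mathbb E\|r(s)\|\le\frac{6\theta}{\sigma}(\Gamma+1)\sqrt{\ln d}+\frac{4\delta}{d}. \tag{4}
$$

*If $\operatorname{Cov}(x^*\mid x)\preceq\lambda\theta I$ for all $x$, as holds with $\lambda=1$ for every Gaussian source, then also*

$$
\mathbb E\|r(s)\|^2\le2\theta\Big(\lambda+\frac{\theta}{\sigma^2}\Big)\Gamma. \tag{5}
$$

*For any fixed aggregation weights with $\sum_u|a_u|\le1$,*

$$
\mathbb E\Big\|\sum_ua_u\big(Q(x_u)-x_u-b(s_u)\big)\Big\|\le\delta\|a\|_2+\mathbb E\|r(s)\|. \tag{6}
$$

**Remark.** The term $\delta\|a\|_2$ is what independent errors would give. Fix $\theta$ and $\sigma$, and suppose that $\mathbb E\|x\|^2=O(d)$ and $\Gamma=O(\log d)$. The distortion and entropy of $Q(x)$ are then $O(d)$. Shannon's bound for the private noise gives $\delta=\Theta(\sqrt d)$, whereas the extra term in (6) is $O(\log^{3/2}d)$.

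### 3.3 Gaussian Mixtures and Nonlinear Networks

**Assumption 3.3 (Gaussian mixture).** *Assumption 3.1 holds, and each node has a discrete class $c_u$. The pairs $(c_u,s_u)$ have a common law, under which $s\mid c\sim N(\mu_c,S_c)$. The private noises are independent of all these pairs, which we call the latent variables.*

**Remark.** Only the marginal at each node is constrained. Approximately normal marginals are the empirical premise of [15].

Define the *surrogate* $\tilde x_u$ by applying (3) to $x_u$, with mean $\mu_{c_u}$, covariance $S_{c_u}+\sigma^2I$, and a fresh Gaussian vector $g_u$. The surrogate shrinks each feature linearly toward its class mean and adds independent noise. Write $Q(X)$ and $\tilde X$ for the two feature arrays, and $H(c)$ for the entropy of the class.

**Theorem 3.4.** *Under Assumption 3.3, let $\tau^2=2\theta+6\theta^2/\sigma^2$ and let $\zeta$ be an independent standard Gaussian vector. Every quantizer satisfies*

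$$
\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(Q(x)+\tau\zeta\mid c,s)\,\Big\|\,\mathrm{Law}(\tilde x+\tau\zeta\mid c,s)\Big)\le\Big(2+\frac{8\theta}{\sigma^2}\Big)\big(\Gamma+H(c)\big).
$$

The added noise is only a proof device. The next theorem concerns the unmodified network running on the codewords.

**Theorem 3.5 (Gaussian equivalence).** *For all $L,\kappa\ge1$ and $\varepsilon>0$ there is $\gamma>0$ with the following property. Suppose that Assumption 3.3 holds, that $\theta,\sigma^2\in[1/\kappa,\kappa]$ and $\mathbb E\|x\|^2\le\kappa d$, and that*

$$
\Gamma+H(c)+1\le\gamma d.
$$

*Then for every graph, every node $v$ and every $(L,\kappa)$-network,*

$$
\mathbb E\,\big|f_v(Q(X))-f_v(\tilde X)\big|\le\varepsilon.
$$

*The weights may depend on the codebook, the graph and the latent variables.*

**Remark.** The constant $\gamma$ does not depend on the size of the graph, its degrees or the dependence among signals. The following corollary also covers weights fitted to the observed features.

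**Corollary 3.6 (Training loss).** *Assume the hypotheses of Theorem 3.5. Let $\mathcal F$ be a finite family of $(L,\kappa)$-networks, such as those of one architecture with floating-point weights. Let $\mathcal S$ be a set of training nodes such that every node lies in at most $\chi$ of their $L$-hop receptive fields. For arbitrary labels and a $[0,1]$-valued loss that is 1-Lipschitz in the prediction, the average training loss $\mathcal L$ satisfies*

$$
\mathbb E\max_{f\in\mathcal F}\big|\mathcal L(f;Q(X))-\mathcal L(f;\tilde X)\big|\le\varepsilon+\sqrt{\frac{\chi\ln|\mathcal F|}{2|\mathcal S|}}.
$$

## 4 PROOFS

### 4.1 The Error as a Gradient

**Lemma 4.1.** *Let $F$ be a difference of convex functions of at most quadratic growth, and let $x=s+\sigma z$ be as in Assumption 3.1. Then*

$$
\mathbb E\big\|\mathbb E[\nabla F(x)\mid s]\big\|\le\frac{6\sqrt{\ln d}}{\sigma}\,\mathbb E|F(x)|+\frac2d\big(\mathbb E\|\nabla F(x)\|^2\big)^{1/2}.
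$$

*Proof.* The function $F$ is locally Lipschitz, and its gradient has at most linear growth. Fix $s$ and put $F_0(z)=F(s+\sigma z)-\mathbb E_zF(s+\sigma z)$. Gaussian integration by parts gives $\sigma\,\mathbb E_z\nabla F=\mathbb E_z[zF_0]$. Let $Z$ be the component of $z$ in the direction of this vector. For $t\ge0$,

$$
\sigma\|\mathbb E_z\nabla F\|=\mathbb E_z[ZF_0]\le t\,\mathbb E_z|F_0|+(\mathbb E_zF_0^2)^{1/2}\big(\mathbb EZ^2\mathbf 1_{|Z|>t}\big)^{1/2}.
$$

We have $\mathbb E_z|F_0|\le2\mathbb E_z|F|$. The Gaussian Poincaré inequality gives $\mathbb E_zF_0^2\le\sigma^2\mathbb E_z\|\nabla F\|^2$. By Cauchy–Schwarz, the last factor is at most $2e^{-t^2/8}$. Take $t=\sqrt{8\ln d}$ and average over $s$. ∎

*Proof of Theorem 3.2.* Put $F=\Phi-\Phi_*$, so that $\mathbb EF=\Gamma$. Bounding a maximum by a sum and using (2),

$$
\mathbb Ee^{-F}\le\sum_qe^{-\ell(q)}\,\mathbb Ee^{\Phi_*(x)-\|x-q\|^2/2\theta}\le1. \tag{7}
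$$

Since $\max(-F,0)\le e^{-F-1}$, it follows that $\mathbb E|F|\le\Gamma+1$.

Next, write

$$
F(x)=\Big(\Phi(x)-\frac{\|x\|^2}{2\theta}\Big)+\ln\int e^{(\langle x,q\rangle-\|q\|^2/2)/\theta}\,\pi(dq). \tag{8}
$$

The first term is a minimum of affine functions. It is concave, with gradient $-Q(x)/\theta$ almost everywhere. The second term is convex, with gradient $m(x)/\theta$ and Hessian $\operatorname{Cov}(x^*\mid x)/\theta^2$. Both have at most quadratic growth. Hence

$$
r(s)=-\theta\,\mathbb E[\nabla F(x)\mid s],\qquad \mathbb E\|\nabla F\|^2\le(2\delta/\theta)^2,
$$

and Lemma 4.1 gives (4).

For (5), let $G(s)=\mathbb E_zF(s+\sigma z)$, so that $r=-\theta\nabla G$. By (8) and the covariance bound, for every $y$,

$$
G(s+y)\le G(s)+\langle\nabla G(s),y\rangle+\frac{\lambda\|y\|^2}{2\theta}.
$$

Changing measure from $N(s,\sigma^2I)$ to $N(s+y,\sigma^2I)$ and applying Jensen's inequality gives

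$$
\ln\mathbb E_ze^{-F(s+\sigma z)}\ge-G(s+y)-\frac{\|y\|^2}{2\sigma^2}.
$$

Combine the two inequalities and optimize over $y$:

$$
\frac{\|\nabla G(s)\|^2}{2(\lambda/\theta+1/\sigma^2)}\le G(s)+\ln\mathbb E_ze^{-F(s+\sigma z)}.
$$

By Jensen's inequality and (7), the right side has expectation at most $\Gamma$. This proves (5).

Finally, the $\xi_u$ are orthogonal in $L^2$ and $\mathbb E\|\xi_u\|^2\le\delta^2$. The triangle inequality gives (6). ∎

### 4.2 The Smoothed Conditional Law

*Proof of Theorem 3.4.* First take a single class, translated to have mean zero. Write $S$ for the signal covariance and $\Sigma=S+\sigma^2I$. Let $\Delta=\min(\Sigma,\theta I)$, with the minimum taken on eigenvalues.

**Step 1: the input given its codeword.** Let $p$ be the density of $x$. Let $\nu_q$ be the probability density proportional to $p(x)e^{\Phi_*(x)-\|x-q\|^2/2\theta}$. Up to a constant, $\Phi_*(x)=\frac12x^\top\max(\Sigma,\theta I)^{-1}x$. Completing the square gives

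$$
\nu_q=N(\Delta q/\theta,\ \Delta).
$$

By Bayes' rule, $\nu_q$ is the law of $x$ given $\tilde x=q$. Its normalizing constant is at most one for every $q$, by (2). Since $H(Q(x))\le\mathbb E\ell(Q(x))$,

$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(x\mid Q(x))\,\|\,\nu_{Q(x)}\big)\le H(Q(x))+\frac{\mathbb E\|x-Q(x)\|^2}{2\theta}-J\le\Gamma.
$$

Talagrand's inequality [20] states that $W_2^2(\mu,N(0,I))\le2\,\mathrm{KL}(\mu\|N(0,I))$. Apply it to each codeword after whitening. This gives a vector $y$, coupled with $x$, such that

$$
y\mid Q(x)\sim\nu_{Q(x)},\qquad\mathbb E\|\Delta^{-1/2}(x-y)\|^2\le2\Gamma. \tag{9}
$$

**Step 2: simulating a noisy codeword without knowing it.** Consider two randomized maps,

$$
U(q,y)=(y+n_1,\ q+n_2),\qquad V(y)=(y+n_1',\ \theta\Delta^{-1}y+n_2').
$$

The noise pairs are centered Gaussian and independent of the arguments. Their covariances are, respectively,

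$$
\Lambda=\begin{pmatrix}\frac{\sigma^2}2I&0\\0&\frac{\tau^2}2I\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}\frac{\sigma^2}2I&-\theta I\\-\theta I&\frac{\tau^2}2I-\theta^2\Delta^{-1}\end{pmatrix}.
$$

The second matrix has Schur complement $(\theta+\theta^2/\sigma^2)I-\theta^2\Delta^{-1}$. This is positive semidefinite because $\Delta\succeq\min(\theta,\sigma^2)I$, so $V$ is well defined.

If $y\sim\nu_q$, both $U(q,y)$ and $V(y)$ are Gaussian with mean $(\Delta q/\theta,q)$ and covariance $\Lambda+\operatorname{diag}(\Delta,0)$. Therefore

$$
U(Q(x),y)\overset{d}{=}V(y),\qquad U(\tilde x,x)\overset{d}{=}V(x). \tag{10}
$$

Measure Wasserstein distance in the norm $\|\Lambda^{-1/2}\cdot\|$. Using (9), $\Delta\preceq\theta I$ and $\theta^2\Delta^{-1}\preceq\frac{\tau^2}{2}I$, we obtain

$$
W_2^2\big(U(Q(x),x),U(Q(x),y)\big)\le\frac{4\theta\Gamma}{\sigma^2},\qquad
W_2^2\big(V(y),V(x)\big)\le\frac{4\theta\Gamma}{\sigma^2}+2\Gamma.
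$$

By (10) and the triangle inequality,

$$
W_2^2\big(U(Q(x),x),U(\tilde x,x)\big)\le(4+16\theta/\sigma^2)\Gamma.
$$

Add a further independent $N(0,\Lambda)$ vector to both sides. By joint convexity of KL and the formula for two Gaussians of equal covariance, the resulting divergence is at most half this squared distance. With $\zeta'$ another independent standard Gaussian vector,

$$
\mathrm{KL}\big((x+\sigma\zeta',Q(x)+\tau\zeta)\,\big\|\,(x+\sigma\zeta',\tilde x+\tau\zeta)\big)\le(2+8\theta/\sigma^2)\Gamma. \tag{11}
$$

**Step 3: conditioning on the signal.** Let $R=S\Sigma^{-1}$, so that $0\preceq R\preceq I$ and $s\mid x\sim N(Rx,\sigma^2R)$. Multiply $x+\sigma\zeta'$ by $R$ and add independent Gaussian noise of covariance $\sigma^2(R-R^2)$. The result has exactly this conditional law. Like $s$, it is independent of $\tilde x$ given $x$.

By data processing, (11) therefore holds with $s$ as the first component. Both sides have the same marginal for $s$, so the chain rule proves the theorem for one class.

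**Step 4: mixtures.** Let $\pi_c$, $J_c$ and $\Gamma_c$ refer to the law of $x$ given class $c$, and let $p_c$ be the probability of that class. Using $\sum_cp_c\pi_c$ as a candidate for $\pi$ shows that $J\le\sum_cp_cJ_c+H(c)$. Hence $\sum_cp_c\Gamma_c\le\Gamma+H(c)$. Average the one-class bound over $c$. ∎

### 4.3 Evaluating a Network from a Noisy Input

The next lemma passes a Gaussian observation through a nonlinearity. The noise becomes much larger, but it remains exactly Gaussian. This exactness lets us repeat the construction at every layer.

**Lemma 4.2.** *For every $T>0$ there is $M$ such that every 1-Lipschitz $\varphi$ admits a randomized map with the following property. For every $\xi\in\mathbb R$, on input $Y\sim N(\xi,T)$ its output has the law of $\Theta+MZ$. Here $Z$ is standard Gaussian and independent of $\Theta$, and*

$$
\mathbb E(\Theta-\varphi(\xi))^2\le1.
$$

*Moreover, $\Theta-\varphi(\xi)$ has sub-Gaussian norm bounded in terms of $T$ alone.*

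*Proof.* Add and subtract the same fresh $N(0,T)$ variable from $Y$. This gives independent $Y_0,Y_1\sim N(\xi,2T)$. Put $t=\xi-Y_0$ and $Y'=Y_1-Y_0$. Then $t\sim N(0,2T)$, and $Y'\sim N(t,2T)$ given $Y_0$.

Choose $W$ so that $9\,\mathbb E[t^2\mathbf 1_{|t|>W/2}]\le1/3$. Let $K$ be a Fejér kernel of period $2W$, normalized as a probability density on $[-W,W]$. Take its degree large enough that its second moment is at most $1/27$.

Obtain $K^\sharp$ by multiplying the Fourier coefficient of $K$ at each frequency $\omega$ by $e^{T\omega^2}$. Then

$$
\mathbb E[K^\sharp(u-Y')\mid Y_0]=K(u-t). \tag{12}
$$

Over a period, $K^\sharp$ integrates to one and $|K^\sharp|$ integrates to some $A\ge1$.

Let $\psi(u)=\varphi(Y_0+u)-\varphi(Y_0)$, so that $|\psi|\le W$ on $[-W,W]$. For a large $M$, let $\phi_M$ be the density of $N(0,M^2)$ and put $\epsilon=1/(6M^2)$. The map outputs $\varphi(Y_0)$ plus a sample from

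$$
p(y)=(1-\epsilon)\int_{-W}^W\phi_M(y-\psi(u))K^\sharp(u-Y')\,du+\frac\epsilon2\big(\phi_M(y-M)+\phi_M(y+M)\big).
$$

**Positivity.** The function $p$ integrates to one. To see that it is nonnegative, divide by $\phi_M(y)$ and put $v=y/M^2$. The integral becomes

$$
\int_{-W}^W e^{v\psi(u)-\psi(u)^2/2M^2}K^\sharp(u-Y')\,du.
$$

The remaining term becomes $\epsilon e^{-1/2}\cosh(vM)$, which is at least $e^{|v|M}/(24M^2)$. Assume $M^2\ge2AW^2$.

- If $|v|\le1/(4AW)$, the exponent has absolute value at most $1/(2A)$. The exponential is within $1/A$ of one, so the integral is nonnegative.
- Otherwise, the integral is at least $-Ae^{|v|W}$. The remaining term dominates once $e^{(M-W)/(4AW)}\ge24AM^2$, which holds for large $M$.

**The output law.** By (12), the output has the law of $\Theta+MZ$, with $\Theta$ defined as follows. With probability $1-\epsilon$, it equals $\varphi(Y_0+U)$, where $U$ has density $K(u-t)$ on $[-W,W]$. Otherwise it equals $\varphi(Y_0)\pm M$ with a fair sign. In either case $|\Theta-\varphi(\xi)|\le M+|t|$, which gives the sub-Gaussian bound.

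For the second moment, write $U\equiv t+U_0\pmod{2W}$, where $U_0$ has density $K$ on $[-W,W]$. If $|t|\le W/2$, then $|U-t|\le3|U_0|$. If $|t|>W/2$, then $|U-t|\le3|t|$. Each case contributes at most $1/3$. The outcomes $\pm M$ contribute at most $\epsilon(M^2+2T)\le1/3$, provided $M^2\ge2T$. ∎

**Lemma 4.3.** *Let $f(y)=\langle w,h^L\rangle/\sqrt d$, where $h^0=y$ and $h^l=\varphi(A_lh^{l-1}+b_l)$. Suppose all dimensions are at most $\kappa d$ and $\|A_l\|,\|w\|,\tau\le\kappa$. For every $\varepsilon>0$ there is a randomized map $\mathcal A$ such that, for every input $y$,*

$$
\Pr\big(|\mathcal A(y+\tau\zeta)-f(y)|>\varepsilon\big)\le Ce^{-d/C},
$$

*where $C$ depends only on $L,\kappa,\varepsilon$.*

*Proof.* Fix a small $\alpha>0$. We maintain a vector with the law of $H^l+\sqrt{T_l}\,\zeta$, where $\zeta$ is standard Gaussian and independent of $H^l$. Initially $H^0=y$, and we add noise so that $T_0=\kappa^2$.

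Apply the next affine map. The noise covariance becomes $T_{l-1}A_lA_l^\top$, and we add independent Gaussian noise to raise it to $\kappa^2T_{l-1}I$. Now apply Lemma 4.2 independently to each coordinate, in units of $\alpha$. This is allowed because $\xi\mapsto\varphi(\alpha\xi)/\alpha$ is 1-Lipschitz.

The invariant is restored, with $T_l$ depending only on $l,\kappa,\alpha$. Given $H^{l-1}$, the coordinates of

$$
H^l-\varphi(A_lH^{l-1}+b_l)
$$

are independent and uniformly sub-Gaussian, with second moments at most $\alpha^2$. By Bernstein's inequality, this vector has squared norm at most $2\alpha^2\kappa d$, except with probability $e^{-d/C}$.

Outside these $L$ exceptional events, $\|H^L-h^L\|\le L\kappa^L\alpha\sqrt{2\kappa d}$. Choose $\alpha$ so that this changes the readout by at most $\varepsilon/2$. Let $\mathcal A$ apply the readout to the final noisy vector. Its Gaussian error has variance at most $\kappa^2T_L/d$, so it exceeds $\varepsilon/2$ with exponentially small probability. ∎

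### 4.4 Gaussian Equivalence on Every Graph

*Proof of Theorem 3.5.* Take $\gamma\le1$. Then $\mathbb E\|Q(x)-x\|^2\le2\theta(J+\Gamma)=O(d)$, and $\mathbb E\|\tilde x-x\|^2\le\theta d$. Both input arrays therefore have mean squared norm $O(d)$ at each node.

**Step 1: bounding the receptive field.** Replace each neighborhood mean by the average over $n$ independent draws from the corresponding row of $P$. Do this recursively, with fresh draws, and call the result $\hat f_v$.

On the zero input, all nodes have the same state $\bar h^l$. On either of our arrays, induction gives $\mathbb E\|h_u^l-\bar h^l\|^2=O(d)$ for every $u$. The largest root mean square sampling error at layer $l$ thus satisfies

$$
e_l\le2\kappa e_{l-1}+O(\sqrt{d/n}),\qquad e_0=0.
$$

Choose $n=n(L,\kappa,\varepsilon)$ so that $\mathbb E|\hat f_v-f_v|\le\varepsilon/4$ on both arrays.

Given the draws, $\hat f_v$ is a feed-forward network on the concatenated features of at most $(n+1)^L$ distinct nodes. It satisfies the hypotheses of Lemma 4.3 with a larger constant in place of $\kappa$. From now on, $C$ denotes constants depending only on $L,\kappa,\varepsilon$.

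**Step 2: the surrogate.** Condition on the draws and the latent variables. This fixes the weights. Let $\mathcal A$ be the map of Lemma 4.3 for $\hat f_v$, with accuracy $\varepsilon'=\varepsilon/16$.

The surrogate input is now Gaussian with covariance at most $(\sigma^2+\theta)I$, and $\hat f_v$ is $C/\sqrt d$-Lipschitz. By Gaussian concentration, $\hat f_v(\tilde X)$ is within $\varepsilon'$ of its conditional mean $\bar f$, except with probability $Ce^{-d/C}$. Hence the event

$$
E=\{|\mathcal A-\bar f|>2\varepsilon'\}
$$

has probability at most $Ce^{-d/C}$ when $\mathcal A$ receives the noisy surrogate.

**Step 3: the quantizer.** Let $\mathcal D$ be the conditional KL divergence of the noisy quantized input from the noisy surrogate. Distinct nodes are conditionally independent, so their divergences add. Theorem 3.4 gives $\mathbb E\mathcal D\le C(\Gamma+H(c))$.

For any two laws, $\mu(E)\ln(1/\nu(E))\le\mathrm{KL}(\mu\|\nu)+\ln2$. Since $d\ge1/\gamma$, we may assume that $d$ is large. Averaging over the conditioning, $E$ has probability at most

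$$
C(\Gamma+H(c)+1)/d\le C\gamma
$$

when $\mathcal A$ receives the noisy quantized input.

Lemma 4.3 holds for every input, including codewords. Thus $|\hat f_v(Q(X))-\bar f|\le3\varepsilon'$ except with probability $C\gamma$. Together with Step 2, this shows that

$$
\Pr\big(|\hat f_v(Q(X))-\hat f_v(\tilde X)|>\varepsilon/4\big)\le C\gamma.
$$

The difference has second moment at most $C$, so its expected absolute value is at most $\varepsilon/4+C\sqrt\gamma$. Choose $\gamma$ small and add the two sampling errors. ∎

*Proof of Corollary 3.6.* Let $Z_v(f)=\min(1,|f_v(Q(X))-f_v(\tilde X)|)$, which bounds the change of loss at $v$. Let $\bar Z_v(f)$ be its mean given the latent variables. Theorem 3.5 allows the weights to depend on those variables, so

$$
\mathbb E\max_f\frac1{|\mathcal S|}\sum_{v\in\mathcal S}\bar Z_v(f)\le\varepsilon.
$$

Given the latent variables, each independent pair $(z_u,g_u)$ affects at most $\chi$ of the $Z_v(f)$. For nonnegative functions $Y_v$ with this dependence pattern, Finner's inequality [6] gives $\mathbb E\prod_vY_v\le\prod_v(\mathbb EY_v^\chi)^{1/\chi}$. Hoeffding's lemma then yields

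$$
\mathbb E\,e^{t\sum_v(Z_v(f)-\bar Z_v(f))}\le e^{t^2\chi|\mathcal S|/8}.
$$

The expected maximum of these centered sums over $\mathcal F$ is therefore at most $\sqrt{\chi|\mathcal S|\ln|\mathcal F|/2}$. Divide by $|\mathcal S|$. ∎

## 5 ANALYTICAL EVALUATION

### 5.1 The Optimal Aggregated Error

Let the features be centered and jointly Gaussian, with $\operatorname{Cov}(x_u,x_v)=\rho_{uv}I$. Assume $\rho_{uu}=1$ and $0\le\rho_{uv}\le\rho<1$ for $u\ne v$. Let $a$ be a probability vector, such as a row of $P^L$, and put

$$
\alpha=\sum_{u,v}a_ua_v\rho_{uv},\qquad\beta=\sum_ua_u^2.
$$

Then $\beta\le\alpha\le1$. For a map $T$ applied at every node, define

$$
\mathrm{Err}(T)=\frac1d\,\mathbb E\Big\|\sum_ua_u(T(x_u)-x_u)\Big\|^2.
$$

**Theorem 5.1.** *In this setting, let $k\ge2$ and $\theta=k^{-2/d}$. Every map $T$ with at most $k$ values satisfies*

$$
\mathrm{Err}(T)\ \ge\ \mathrm{Err}_*:=\frac{\theta\alpha\beta}{(1-\theta)\alpha+\theta\beta}.
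$$

*Let $Q$ be a nearest-neighbor quantizer with $k$ codewords and mean squared error $(1+\eta)\theta d$, where $\eta\le1$. With the gain $g=\alpha/((1-\theta)\alpha+\theta\beta)$,*

$$
\mathrm{Err}(gQ)\le\mathrm{Err}_*+O_\theta\Big(\sqrt\eta+\frac{\eta}{1-\rho}\Big).
$$

**Remark.** In this model, fitting the shared codebook to the graph gains nothing asymptotically. The graph enters only through one scalar, which the first weight matrix can absorb.

*Proof.* A pair with correlation $t\in[0,1)$ can be written as $x=s+\sigma z$ and $x'=s+\sigma z'$, with $\sigma^2=1-t$. Here $m(x)=(1-\theta)x$, $\lambda=1-\theta$ and $\Gamma=\eta d/2$. For $N(x)=Q(x)-m(x)$, bound (5) gives

$$
0\le\mathbb E\langle N(x),N(x')\rangle=\mathbb E\|r(s)\|^2\le\frac{\eta\theta d}{1-t}.
$$

This step does not use $\eta\le1$, and it proves (1).

In terms of the Hermite components $N_j$ of $N$, the same expectation equals $\sum_jt^j\,\mathbb E\|N_j\|^2$. Taking $t=1/2$ gives $\mathbb E\|N_1\|^2\le4\eta\theta d$, and hence $|\mathbb E\langle N(x),x\rangle|\le2d\sqrt\eta$. Expanding $Q(x)-x=N(x)-\theta x$ then gives

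$$
\mathbb E\|N(x)\|^2=d\big(\theta(1-\theta)+O(\sqrt\eta)\big).
$$

Also, $\mathbb E\langle N(x_u),x_v\rangle=\rho_{uv}\mathbb E\langle N(x),x\rangle$. So for $1\le g\le1/(1-\theta)$,

$$
\mathrm{Err}(gQ)=(1-g(1-\theta))^2\alpha+g^2\theta(1-\theta)\beta+O_\theta\Big(\sqrt\eta+\frac\eta{1-\rho}\Big).
$$

The stated gain lies in this range and makes the main terms equal to $\mathrm{Err}_*$.

For the lower bound, let $Mx$ be the degree-one Hermite component of $T$. Put $t=\operatorname{tr}(M)/d$ and $e=\mathbb E\|T(x)\|^2/d$. The other Hermite components contribute nonnegative cross terms between nodes. Therefore

$$
\mathrm{Err}(T)\ge\frac\alpha d\|M-I\|_F^2+\beta\Big(e-\frac{\|M\|_F^2}{d}\Big)\ge(\alpha-\beta)t^2-2\alpha t+\alpha+\beta e.
$$

Every scalar multiple of $T$ has at most $k$ values, so its mean squared error is at least $\theta d$. Optimizing the multiple gives $e\ge t^2/(1-\theta)$. Substituting this and minimizing over $t$ yields $\mathrm{Err}_*$. ∎

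### 5.2 Necessity of the Restrictions

**Shrinkage cannot be omitted.** By the calculation above, the raw errors $Q(x_u)-x_u$ and $Q(x_v)-x_v$ have normalized inner product tending in expectation to $\theta\rho_{uv}$ as $\eta\to0$. At a quarter of a bit per coordinate, $\theta\approx0.71$. The independence assumption in its literal form is thus false even for optimal codebooks.

**The dependence on redundancy is tight.** Take $x\sim N(0,I)$ with fixed $\theta,\sigma<1$. Encode $j$ coordinates by their signs, and encode the rest with redundancy $O(\log d)$. Then $\Gamma=O(j+\log d)$. On each of the $j$ coordinates, $r$ is the same bounded function minus a nonzero linear function. Hence $\mathbb E\|r\|^2=\Omega(j)$, which matches (5) up to a constant for $j\ge\log d$.

**Networks cannot be replaced by all Lipschitz functions.** For $N(0,I)$ and $\theta=k^{-2/d}$, the distance to the codebook vanishes on $Q(x)$. On $\tilde x\sim N(0,(1-\theta)I)$, its mean square is at least $\theta(1-\theta)d$, by Shannon's bound.

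**The readout must be normalized.** A quantizer can erase one coordinate of $N(0,I)$ at a cost of $O(1)$ in redundancy. The hypothesis of Theorem 3.5 therefore cannot protect every individual direction.

## 6 RELATED WORKS

The white-noise model goes back to Bennett [2] and Widrow [23]. The split into a linear gain and a residual goes back to Bussgang [3]. Viswanathan and Zamir [21] prove that errors of dependent vectors become uncorrelated as the cells shrink. Our results allow any fixed rate.

Randomization gives another route. Zamir and Feder [24] treat dithered lattices, and recent work analyzes randomized Hadamard transforms and dithers [1, 13]. Kipnis and Reeves [7] prove a Wasserstein approximation by Gaussian noise for random spherical codes, averaged over the codebook. Their statement allows arbitrary inputs and Lipschitz estimators. Section 5.2 shows that it has no fixed-codebook analogue in that generality.

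For deterministic good codes, Weissman and Ordentlich [22] study empirical distributions, and Mao, Gray and Linder [16] study correlations within one reconstruction. Schieler and Cuff [18] and Kostina and Verdú [10] identify the backward law of the input given its codeword. The relative-entropy bound in Step 1 of Section 4.2 is a version of their result.

Kipnis, Rini and Goldsmith [8] combine that bound with transportation inequalities to compare estimation risks with those of the test channel. They need conditions on the code that, as they note, deterministic codes generally fail. Shirani and Pradhan [19] show that random single-letter binary codes concentrate their spectrum on the first level and on very high levels. For Gaussian sources, (1) gives a quantitative form of this behavior for every near-optimal codebook. To our knowledge, the forward comparisons in Theorems 3.2, 3.4 and 3.5 are new.

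Several proof ingredients have earlier sources. Inequality (7) is the pointwise converse used by Kontoyiannis [9]. The shift argument for (5) is related to Maurey's infimum-convolution method [17]. Lemma 4.2 uses unbiased estimation of trigonometric polynomials, as in [11]. Lou, Bresler and Pananjady [14] transform Gaussian means nonlinearly up to a total-variation error. Our lemma instead perturbs the mean and keeps the noise exactly Gaussian.

## 7 CONCLUSION

For features with independent Gaussian noise, a codebook of small redundancy can share little error across nodes beyond the shrinkage of Shannon's test channel. For Gaussian mixtures, fixed-depth GNNs of linear width, bounded norms and normalized readout respond to that codebook as they would to shrinkage plus independent Gaussian noise. The independent-error model can thus be justified by a condition on the compressor alone, its gap to the rate–distortion bound. Nonlinear equivalence for general signal distributions, and a practical bound on the constant $\gamma$ in Theorem 3.5, remain open.
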